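\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\sshot}{\sigma_{\mathrm{shot}}}
\newcommand{\CDP}{C_{\mathrm{DP}}}

\title{Privacy of Q-ShiftDP: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradients in quantum machine learning are estimated from finitely many
measurements, and the resulting shot noise can help to conceal the training
data. The main theorem of Ngo et al.\ (2026) subtracts a shot-noise credit from
the Gaussian noise that their algorithm, Q-ShiftDP, must add. We show that this
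theorem is false as stated, and we give a short, self-contained proof of a
corrected version. In the Gaussian model of shot noise used by the original
proof, and for $\varepsilon\le\log(1/\delta)$, the guarantee holds with universal
constants once the credit is divided by the number $K$ of parameters. The
original formula then follows with $c_2=45\sqrt K$. One-qubit examples show that
the order $\sqrt K$ is optimal, and that neither the Gaussian model nor the
restriction on $(\varepsilon,\delta)$ can simply be dropped. The proof consists
of a Gaussian integral and a second-order Taylor bound, and invokes no earlier
privacy theorem.
\end{abstract}

\section{Introduction}

Variational quantum models are trained by gradient descent, so their parameters
can leak the records on which they were trained. The usual remedy is
differential privacy (DP), enforced by adding Gaussian noise to each mini-batch
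gradient as in DP-SGD \citep{abadi}. A quantum gradient is already random,
because it is an average of measurement outcomes. It is natural to ask how much
artificial noise this randomness can replace.

\citet[Theorem~1]{ngo} propose an answer for their algorithm Q-ShiftDP. Consider
$T$ steps with batch size $B$, sampling rate $q$ and $N_s$ shots per circuit.
They state that, for all $\delta\in(0,1)$ and $\varepsilon<c_1q^2T$, the noise
multiplier $\sigma$ gives $(\varepsilon,\delta)$-DP whenever
\begin{equation}\label{eq:original}
\sigma^2\ge\max(0,\CDP-\kappa),\qquad
\CDP=\frac{c_2^2q^2T\log(1/\delta)}{\varepsilon^2},\qquad
\kappa=\frac{2B\sshot^2}{N_s(\lambda_{\max}-\lambda_{\min})^2}.
\end{equation}
Their proof models the shot noise as Gaussian, merges it with the artificial
noise, and cites the accounting theorem of \citet{abadi} with a universal
constant $c_2$. This argument has two gaps. First, it sums the shot variance over
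all $K$ coordinates and then treats that sum as the variance of each coordinate.
Second, the cited theorem concerns noise with a fixed covariance, whereas the
covariance of shot noise depends on the private data.

In this work, we show that the statement itself fails, so it cannot be proved at
its printed strength. We prove instead that, in the same Gaussian model,
\eqref{eq:original} is valid with universal constants after two changes:
$\kappa$ becomes $\kappa/K$, and $\log(1/\delta)$ becomes
$\max\{\log(1/\delta),\varepsilon\}$. For $\varepsilon\le\log(1/\delta)$, this
recovers \eqref{eq:original} itself with $c_2=45\sqrt K$, which is optimal up to
the numerical factor. The proof allows unequal frequencies, data-dependent
variances and every sampling rate. Its main simplification is in the subsampling
step, which the original proof imports. We control the three densities involved
by one scalar, their largest log-ratio, and use just two of its exponential
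moments.

\section{Backgrounds}

This section fixes the algorithm, the noise model and the privacy notation.
Earlier work is discussed in Appendix~\ref{sec:related}.

\subsection{Variational Quantum Machine Learning}

\noindent\textbf{Parameter-Shift Gradients.}
A record $(x,y)$ determines an input state and an observable $\hat O_y$ with
spectrum in $[\lambda_{\min},\lambda_{\max}]$. The circuit is
$\prod_{k=1}^Ke^{i\theta_kG_k}$, where $G_k$ has two eigenvalues at distance
$\Omega_k>0$. Let $r_\pm$ be the average of $N_s$ independent measurements of
$\hat O_y$ with $\theta_k$ moved by $\pm\pi/(2\Omega_k)$. The gradient estimate
for the record is $g_k=\frac{\Omega_k}{2}(r_+-r_-)$. We write
\[
R=\lambda_{\max}-\lambda_{\min}>0,\qquad d_k=\frac{\Omega_kR}{2},\qquad
\Delta^2=\sum_{k=1}^Kd_k^2 .
\]

\noindent\textbf{The Q-ShiftDP Algorithm.}
The initial point $\bth_0$ is drawn independently of the data. Each of the $T$
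steps draws a fresh, uniformly random set of $B$ of the $N$ records, so that
$q=B/N$. It forms the \emph{noisy sum} $\sum_j\mathbf g^{(j)}+\mathbf z$ over
this batch, with independent
$\mathbf z\sim\mathcal N(0,\sigma^2\Delta^2\mathbf I_K)$, and subtracts
$\mathrm{lr}/B$ times that vector from the parameters. The output is $\bth_T$.

\medskip\noindent\textbf{Shot Noise.}
Let $\sshot^2\ge0$ bound the single-shot variance from below, over all records
and parameters. The next definition is the central-limit idealization made in
Lemma~3 of \citet{ngo}, on which the proof of their Theorem~1 rests.

\begin{definition}[Gaussian shot model]
Given the parameters and the batch, the averages $r_\pm$ for all records and
coordinates are replaced by independent Gaussian variables with the same means
and variances.
\end{definition}

A shot lies in an interval of length $R$. Its mean therefore lies in that
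interval, and its variance is at most $R^2/4$. Since
$\Var g_k=\frac{\Omega_k^2}{4}(\Var r_++\Var r_-)$, we obtain
\begin{equation}\label{eq:moments}
|\E g_k|\le d_k,\qquad \frac{\kappa d_k^2}{B}\le\Var g_k\le\frac{d_k^2}{2}.
\end{equation}
The privacy proof uses nothing else about the circuit.

\subsection{Differential Privacy}

Two datasets are \emph{adjacent} if one arises from the other by replacing a
record. Our guarantee also covers adding or deleting a record. In that case $N$
is the size of the larger dataset, and $B<N$.

\begin{definition}[$(\varepsilon,\delta)$-DP]
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$\Pr[\mathcal M(S)\in A]\le e^\varepsilon\Pr[\mathcal M(S')\in A]+\delta$ for all
adjacent $S,S'$ and all events $A$.
\end{definition}

\noindent\textbf{Likelihood-Ratio Moments.}
For positive densities $p,p'$ and real $m>1$, let
\[
M_m(p,p')=\int p^m(p')^{1-m}=\E_{p'}(p/p')^m=\E_p(p/p')^{m-1}.
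\]
This quantity is multiplicative over independent coordinates. It is also jointly
convex in $(p,p')$, because $(a,b)\mapsto b(a/b)^m$ is the perspective of a
convex function.

\section{Privacy Analysis of Q-ShiftDP}

We first state the corrected guarantee and the two lemmas behind it. We then
explain why the corrections are needed. All proofs are in
Appendix~\ref{sec:proofs}.

\subsection{The Corrected Guarantee}

Changing one record of a batch moves both the mean and the variance of the noisy
sum. Lemma~\ref{lem:batch} accounts for the two effects together.

\begin{lemma}[One Batch]\label{lem:batch}
Work in the Gaussian shot model, and suppose that $\tau>0$ satisfies
$4\tau^2=\sigma^2+\kappa/K$. Fix the parameters, and let $p,p'$ be the densities
of the noisy sum for two batches of size $B$ that differ in at most one record.
Then
\begin{equation}\label{eq:batch}
M_{\alpha+1}(p,p')\le e^{\alpha^2/\tau^2}\qquad\text{for all }2\le\alpha\le\tau^2 .
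\end{equation}
\end{lemma}

A given record enters the batch only with probability $q$.
Lemma~\ref{lem:sample} turns this into a factor $q^2$ in the exponent. The
densities in it need not be Gaussian.

\begin{lemma}[Subsampling]\label{lem:sample}
Let $p_0,p_1,p_2$ be positive densities, every ordered pair of which satisfies
\eqref{eq:batch}. For $q\in(0,1]$, put $P=(1-q)p_0+qp_1$ and $Q=(1-q)p_0+qp_2$.
Then
\[
M_m(P,Q)\le\exp\bigl(51q^2m^2/\tau^2\bigr)\qquad\text{for all }2\le m\le\tau^2/8 .
\]
\end{lemma}

Multiplying over the $T$ steps and applying Markov's inequality gives the main
result.

\begin{theorem}[Privacy of Q-ShiftDP]\label{thm:main}
Let $\delta\in(0,1)$, $0<\varepsilon\le20q^2T$ and
$L=\max\{\log(1/\delta),\varepsilon\}$. In the Gaussian shot model, Q-ShiftDP is
$(\varepsilon,\delta)$-DP, even if every iterate is released, provided that
\begin{equation}\label{eq:corrected}
\sigma^2\ge\max\left(0,\ \frac{45^2q^2TL}{\varepsilon^2}
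-\frac{2B\sshot^2}{KN_s(\lambda_{\max}-\lambda_{\min})^2}\right).
\end{equation}
\end{theorem}

Two consequences relate this result to the original statement.

\begin{corollary}\label{cor:main}
Let $\delta$, $\varepsilon$ and $L$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $\varepsilon\le\log(1/\delta)$, then the original condition
\eqref{eq:original} with $c_2=45\sqrt K$ gives $(\varepsilon,\delta)$-DP in the
Gaussian shot model.
\item[(ii)] For the actual, discrete shots, the condition
$\sigma^2\ge45^2q^2TL/\varepsilon^2$ gives $(\varepsilon,\delta)$-DP.
\end{enumerate}
\end{corollary}

\subsection{Necessity of the Corrections}

Corollary~\ref{cor:main}(i) falls short of the printed theorem in three ways. Its
constant depends on $K$, it restricts $(\varepsilon,\delta)$, and it has the
Gaussian model as a hypothesis. Theorem~\ref{thm:false} shows that removing any
one of these qualifications leaves a false statement. Q-ShiftDP does not
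prescribe a learning rate or a law for $\bth_0$. Our examples use
$\mathrm{lr}=B$ and any law supported sufficiently near the origin.

\begin{theorem}[Counterexamples]\label{thm:false}
Fix any $0<\varepsilon<c_1$. The following hold already for one qubit, with
$q=T=1$.
\begin{enumerate}
\item[(a)] Fix $\delta\in(0,1)$ and $N_s\ge1$, and use either Gaussian or
discrete shots. If \eqref{eq:original} implies $(\varepsilon,\delta)$-DP for all
instances with $K$ parameters, then
\[
K\le\left(\frac{16c_2^2\log(1/\delta)}{\varepsilon^2}+8\right)
\log\frac{1+e^\varepsilon}{1-\delta}.
\]
Thus $c_2$ must grow at least as a constant multiple of $\sqrt K$.
\item[(b)] For every $K$ and $c_2>0$, and for either kind of shots, there are a
$\delta$ close to $1$ and an instance that satisfies \eqref{eq:original} but is
not $(\varepsilon,\delta)$-DP.
\item[(c)] For every $c_2>0$, $N_s\ge1$ and $0<\delta<1-e^{-N_s/4}$, there is an
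instance with $K=1$ and discrete shots that satisfies \eqref{eq:original} but is
not $(\varepsilon,\delta)$-DP.
\end{enumerate}
\end{theorem}

By part~(c), a large number of shots does not by itself justify the Gaussian
model in a privacy proof.

\section{Conclusion}

In the Gaussian model, shot noise lowers the squared noise multiplier required by
our bound by $\kappa/K$. No choice of universal constants supports the larger
credit $\kappa$. The corrected guarantee, including subsampling and composition,
follows from two elementary lemmas. We have not optimized the constants, and
numerical accounting should give smaller ones. A credit for discrete shots
requires assumptions beyond a lower bound on their variance.

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and
L.~Zhang. Deep learning with differential privacy. In \emph{ACM CCS}, 2016.
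arXiv:1607.00133.

\bibitem[Balle et~al.(2018)]{balle}
B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight
analyses via couplings and divergences. In \emph{NeurIPS}, 2018.
arXiv:1807.01647.

\bibitem[Birrell et~al.(2024)]{birrell}
J.~Birrell, R.~Ebrahimi, R.~Behnia, and J.~Pacheco. Differentially private
stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees
with or without replacement. arXiv:2408.10456, 2024.

\bibitem[Bun et~al.(2018)]{bun}
M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke. Composable and versatile
privacy via truncated CDP. In \emph{STOC}, pages 74--86, 2018.

\bibitem[Chen et~al.(2022)]{chen}
W.-N. Chen, A.~\"Ozg\"ur, and P.~Kairouz. The Poisson binomial mechanism for
secure and private federated learning. arXiv:2207.09916, 2022.

\bibitem[Hendrikx et~al.(2023)]{hendrikx}
H.~Hendrikx, P.~Mangold, and A.~Bellet. The relative Gaussian mechanism and its
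application to private gradient descent. arXiv:2308.15250, 2023.

\bibitem[Mironov(2017)]{mironov}
I.~Mironov. R\'enyi differential privacy. In \emph{IEEE CSF}, 2017.
arXiv:1702.07476.

\bibitem[Ngo et~al.(2026)]{ngo}
H.~M. Ngo, N.~Hoang-Xuan, Q.~Nguyen, N.~Do, I.~Shin, and M.~T. Thai. Q-ShiftDP: A
differentially private parameter-shift rule for quantum machine learning.
arXiv:2602.02962, February 2026.

\bibitem[Sedrakyan et~al.(2026)]{sedrakyan}
T.~Sedrakyan, F.~Grosshans, and E.~Kashefi. Private training in quantum machine
learning. arXiv:2606.29293, 2026.

\bibitem[Steinke(2022)]{steinke}
T.~Steinke. Composition of differential privacy \& privacy amplification by
subsampling. arXiv:2210.00597, 2022.

\bibitem[Wang et~al.(2019)]{wang}
Y.-X. Wang, B.~Balle, and S.~Kasiviswanathan. Subsampled R\'enyi differential
privacy and analytical moments accountant. In \emph{AISTATS}, 2019.
arXiv:1808.00087.

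\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Put $a_k=d_k^2/(\sigma^2\Delta^2+\kappa d_k^2)$. The function
$w\mapsto w/(\sigma^2+\kappa w)$ is concave for $w>0$, and the $K$ numbers
$d_k^2/\Delta^2$ have average $1/K$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_{k=1}^Ka_k\le\frac{1}{\sigma^2+\kappa/K}=\frac1{4\tau^2}.
\end{equation}
Let coordinate $k$ have law $\mathcal N(\mu,v)$ under $p$ and
$\mathcal N(\mu',v')$ under $p'$, and put $u=1-v/v'$. By \eqref{eq:moments},
\[
v,v'\ge d_k^2/a_k,\qquad |\mu-\mu'|\le2d_k,\qquad |v-v'|\le d_k^2/2 .
\]
Hence $(\mu-\mu')^2/v'\le4a_k$, $|u|\le a_k/2$ and $|\alpha u|\le1/8$. Completing
the square shows that this coordinate contributes to
$\log M_{\alpha+1}(p,p')$ the amount
\[
-\frac{\alpha\log(1-u)+\log(1+\alpha u)}{2}
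+\frac{\alpha(\alpha+1)(\mu-\mu')^2}{2v'(1+\alpha u)}
\le\frac{\alpha(\alpha+1)}2\Bigl(u^2+\frac{32}{7}a_k\Bigr)\le4\alpha^2a_k .
\]
The first inequality uses $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. The second uses
$u^2\le a_k/16$ and $\alpha\ge2$. Summing over $k$ and applying
\eqref{eq:jensen} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Define, pointwise, $\ell=\log(\max_ip_i/\min_ip_i)$ and $W=e^\ell-1$. Since
$Q\le\max_ip_i$,
\begin{equation}\label{eq:mgf}
\E_Qe^{\alpha\ell}\le\sum_{i\ne j}M_{\alpha+1}(p_i,p_j)\le6e^{\alpha^2/\tau^2}
\qquad(2\le\alpha\le\tau^2).
\end{equation}
The variable $\xi=P/Q-1=q(p_1-p_2)/Q$ has mean zero under $Q$, and $|\xi|\le qW$
because $Q\ge\min_ip_i$. Taylor's theorem for $(1+\xi)^m$, with a second-order
remainder, therefore gives
\begin{equation}\label{eq:taylor}
M_m(P,Q)\le1+\tfrac12q^2m^2\,\E_Q\bigl[W^2(1+qW)^{m-2}\bigr].
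\end{equation}
We have $W\le2\ell$ when $\ell\le1$. Both $W$ and $1+qW$ are always at most
$e^\ell$. Using also $(\tau\ell)^2\le e^{\tau\ell}$ and $m\le\tau^2/2$, we get
\[
W^2(1+qW)^{m-2}\le
\begin{cases}
4\ell^2e^{2qm\ell}\le4\tau^{-2}e^{(\tau+2qm)\ell}, & \ell\le1,\\[2pt]
e^{m\ell}\le e^{m+\tau^2(\ell-1)/2}, & \ell>1 .
\end{cases}
\]
The hypothesis $2\le m\le\tau^2/8$ forces $\tau\ge4$, so both $\tau+2qm$ and
$\tau^2/2$ lie in $[2,\tau^2]$. Put $\rho=qm/\tau$. By \eqref{eq:mgf}, the two
bounds on the right have expectations at most $24\tau^{-2}e^{(1+2\rho)^2}$ and
$6e^{m-\tau^2/4}\le6e^{-\tau^2/8}\le18\tau^{-2}$, respectively. Substituting
their sum into \eqref{eq:taylor} yields
\[
M_m(P,Q)\le1+\rho^2\bigl(12e^{(1+2\rho)^2}+9\bigr)
\le1+51\rho^2e^{20\rho^2}\le e^{51\rho^2}.
\]
Here we used $(1+2\rho)^2\le\frac54+20\rho^2$, then $12e^{5/4}<42$, and finally
$1+we^{w/2}\le e^w$ for $w\ge0$.
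\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau$ as in Lemma~\ref{lem:batch} and $m=3L/\varepsilon$. Condition
\eqref{eq:corrected} says that $4\tau^2\ge2025\,q^2TL/\varepsilon^2$. Together
with $\varepsilon\le20q^2T$ and $\varepsilon\le L$, this gives
\begin{equation}\label{eq:choice}
3\le m\le\frac{\tau^2}{8},\qquad
\frac{51Tq^2m^2}{\tau^2}\le\frac{1836}{2025}L\le L,\qquad
(m-1)\varepsilon\ge2L .
\end{equation}

\noindent\textbf{One Step.}
Fix the current parameters and adjacent datasets $D\cup\{\zeta_1\}$ and
$D\cup\{\zeta_2\}$. Draw a uniform $(B-1)$-subset $J$ of $D$, and then a uniform
record $\zeta_0\in D\setminus J$. For $i=1,2$, a uniform batch from
$D\cup\{\zeta_i\}$ is obtained by taking $J\cup\{\zeta_i\}$ with probability $q$,
and $J\cup\{\zeta_0\}$ otherwise. Let $p_i$ be the density of the noisy sum on
$J\cup\{\zeta_i\}$. (If $q=1$, omit $\zeta_0$ and set $p_0=p_1$. If the $i$th
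dataset is $D$ itself, set $p_i=p_0$.)

Given $(J,\zeta_0)$, the two noisy sums have the densities $P$ and $Q$ of
Lemma~\ref{lem:sample}, whose hypothesis holds by Lemma~\ref{lem:batch}. By joint
convexity, the bound $M_m\le\exp(51q^2m^2/\tau^2)$ survives averaging over
$(J,\zeta_0)$.

\medskip\noindent\textbf{All Steps.}
Let $\mathbf P$ and $\mathbf Q$ be the two laws of the transcript, which consists
of $\bth_0$ and the $T$ noisy sums. The law of $\bth_0$ is the same under both,
and the one-step bound holds given any past. Integrating out the steps from last
to first gives $M_m(\mathbf P,\mathbf Q)\le e^L$ by \eqref{eq:choice}. For every
event $A$, Markov's inequality now gives
\[
\mathbf P(A)-e^\varepsilon\mathbf Q(A)
\le\mathbf P\Bigl[\frac{d\mathbf P}{d\mathbf Q}>e^\varepsilon\Bigr]
\le e^{-(m-1)\varepsilon}M_m(\mathbf P,\mathbf Q)\le e^{-L}\le\delta .
\]
All iterates are functions of the transcript, so the theorem follows.
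\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Here $L=\log(1/\delta)$, and \eqref{eq:original} gives
$\sigma^2+\kappa/K\ge(\sigma^2+\kappa)/K\ge45^2q^2TL/\varepsilon^2$.

(ii) At each step, draw the shots of every record before choosing the batch,
using the same outcomes in both runs for the records of $D$. Condition on these
outcomes along with $(J,\zeta_0)$. Each gradient is then a fixed vector with
$|g_k|\le d_k$, so \eqref{eq:moments} holds with $\kappa=0$ and the noisy sum on
each batch is exactly Gaussian. The preceding proofs apply with $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $Y$ and $Z$ be the Pauli matrices. Encode every input as
$\cos\frac\pi8\,|0\rangle+\sin\frac\pi8\,|1\rangle$. Take $G_k=-Z/2$ for all $k$,
and $\hat O_y=yY$ for labels $y=\pm1$. With $\Theta=\sum_k\theta_k$, the
expectation value is $y\sin\Theta/\sqrt2$. A single shot thus has variance at
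least $1/2$ at all parameters, and
\[
\Omega_k=1,\qquad R=2,\qquad \sshot^2=\frac12,\qquad \kappa=\frac{B}{4N_s},\qquad
\E g_k=\frac{y\cos\Theta}{\sqrt2}.
\]
Take $T=1$, $B=N$ odd, $\mathrm{lr}=B$ and $\sigma=0$. Then \eqref{eq:original}
holds exactly when $\kappa\ge\CDP$. Write $\Theta_t$ for the coordinate sum of
$\bth_t$, and use any initialization with $|\Theta_0|\le1/10$.

Let $S_\pm$ be adjacent datasets whose labels sum to $\pm1$. We have
$\Theta_1=\Theta_0-\sum_{j,k}g_k^{(j)}$ and $\cos\Theta_0/\sqrt2>0.7$. Given
$\bth_0$, the mean of $\Theta_1$ is therefore below $-K/2$ on $S_+$ and above
$K/2$ on $S_-$. The double sum consists of $2BKN_s$ independent terms with values
$\pm1/(2N_s)$. By Hoeffding's inequality, it deviates from its mean by at least
$K/2$ in a given direction with probability at most
\[
\exp\Bigl(-\frac{(K/2)^2N_s}{BK}\Bigr)=e^{-K/(16\kappa)} .
\]
The same tail bound holds in the Gaussian model, where the variance is at most
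$BK/(2N_s)$. Applying the definition of DP to the event $\{\Theta_1<0\}$ shows
that $(\varepsilon,\delta)$-DP requires
\begin{equation}\label{eq:attack}
1-\delta\le(1+e^\varepsilon)\,e^{-K/(16\kappa)} .
\end{equation}

(a) Let $B$ be the least positive odd integer with $\kappa\ge\CDP$. Then
$\kappa\le\CDP+\frac12$, and \eqref{eq:attack} rearranges to the stated bound.

(b) Take $B=1$, and define $\delta$ by $\CDP=\kappa$. As $N_s\to\infty$, we have
$\kappa\to0$ and $1-\delta\sim\kappa\varepsilon^2/c_2^2$. The right side of
\eqref{eq:attack} is $o(\kappa)$, so \eqref{eq:attack} eventually fails.

(c) Take $K=1$, and let the labels now be $1$ and $1/\sqrt2$, still with
$\hat O_y=yY$. Then $\sshot^2=1/4$ is a valid lower bound, and
$\kappa=B/(8N_s)\ge\CDP$ for large $B$. Let all labels of $S$ be $1$, and obtain
$S'$ by changing one of them to $1/\sqrt2$.

On $S$, the gradient sum lies in a finite set $F$ of rational numbers. On $S'$,
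the changed record contributes $h/\sqrt2$, where $h$ is a sum of $2N_s$ terms
$\pm1/(2N_s)$. Given $\bth_0$, these terms are independent and $\E h>1/2$, so
Hoeffding's inequality gives $\Pr[h=0]\le e^{-N_s/4}$. When $h\ne0$, the gradient
sum lies in a finite set $F'$ of irrational numbers.

The sets $F$ and $F'$ do not depend on $\bth_0$, and they are at some distance
$\gamma>0$. Use any initialization with $|\Theta_0|<\min\{1/10,\gamma/2\}$. The
event $\{\operatorname{dist}(-\Theta_1,F')<\gamma/2\}$ then has probability $0$
on $S$, and probability at least $1-e^{-N_s/4}>\delta$ on $S'$.
\end{proof}

\section{Related Works}\label{sec:related}

We first place the proof among classical accounting arguments, and then turn to
the quantum literature.

\subsection{Privacy Accounting in Classical Machine Learning}

The plan of bounding a likelihood-ratio moment, multiplying over steps and
applying Markov's inequality is the moments accountant of \citet{abadi}.
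\citet{mironov} formulates it in terms of R\'enyi divergence. The analysis of
\citet{abadi} treats Poisson sampling and fixed isotropic noise through a
binomial expansion with an asymptotic remainder. For batches of fixed size, the
coupling used in Theorem~\ref{thm:main} is standard \citep{balle,wang}. The
reduction to three pairwise close densities appears in \citet{wang}, who expand
at integer orders and bound each term through ternary Pearson--Vajda divergences.

The closest precedents for Lemma~\ref{lem:sample} are \citet{bun} and
\citet{steinke}. The former prove a gain of order $q^2$ over a bounded range of
R\'enyi orders, so this type of conclusion is not new. The latter treats Poisson
sampling with a second-order Taylor bound and a higher moment for the tail
(Proposition~41), and we borrow that idea. \citet{birrell} use Taylor expansions
in $q$ to obtain sharper, computable bounds for fixed-size batches. Our proof
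gives up sharp constants in order to work with the single variable $\ell$. As a
result, it needs no series, no auxiliary divergence, no separate argument for the
reverse direction, and no assumption that $q$ is small.

The Gaussian integral in Lemma~\ref{lem:batch} is the classical formula for the
R\'enyi divergence between normal laws. \citet{hendrikx} give a R\'enyi analysis
of another Gaussian mechanism with data-dependent variance.

\subsection{Shot Noise and Privacy in the Quantum Setting}

The Q-ShiftDP algorithm, the sensitivity bound $\Delta$ and the proposal to
credit shot noise in this way are due to \citet{ngo}. We address only their
Theorem~1, and make no claim about their utility bound or their adaptive
algorithm. \citet{sedrakyan} propagate shot and hardware noise to loss gradients,
and argue that such noise is not a satisfactory substitute for calibrated noise.
Discrete noise can nevertheless provide privacy when it has more structure. An
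example is the Poisson binomial mechanism of \citet{chen}, in which all records
share the same two outcomes and both outcomes have probability bounded away from
zero.

\end{document}
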